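# The Order of Token-Level Trust Regions Sets the Convergence Rate in LLM Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A token-level trust region determines how far each token may move in a policy update. CPPO (Mao et al., 2026) varies this allowance along the response: position weights loosen it, and a prefix budget tightens it. Its analysis, like those of related methods, bounds the error of one update. We determine what the allocation does over a whole training run.

We study the token-level natural policy gradient with exact advantages, where step sizes vary within a factor $\kappa$. The worst-case convergence rate depends on their order along the response. If they never decrease, reaching accuracy $\varepsilon$ takes time $O(1/\varepsilon)$. If they never increase, it takes time $\Theta(\varepsilon^{-\kappa})$, and we identify the leading constant. If they are unordered, then for every $\kappa>1$ constant accuracy can take time $\exp(\Omega(T/\log T))$ on responses of length $T$. This holds even from a uniform policy that already succeeds with constant probability. We also characterize exactly which position weights and prefix constraints protect optimal responses.

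| Step sizes along the response | Worst-case time to accuracy $\varepsilon$ | Worst-case probability of an optimal response at time $\tau$ |
|---|---|---|
| Loosening | at most $L/\varepsilon$ | at least its initial value $e^{-L}$ |
| Tightening | $L/\varepsilon^{\kappa}$, sharp | $\exp(-\kappa L^{1/\kappa}\tau^{1-1/\kappa})$ for $\tau\ge L$, sharp |
| Unordered | between $e^{\Omega(T/\log T)}$ and $\kappa^{T-1}L/\varepsilon$ | can be doubly exponentially small in $T/\log T$ |

*Table 1: Overview in the small-step limit, with relative step sizes in $[1,\kappa]$.*

## 1 Introduction

Reinforcement learning for LLMs optimizes a token-level surrogate and limits how far the policy moves from the one that generated the data. DPPO applies a common divergence threshold to all tokens (Qi et al., 2026), and TRM applies thresholds to whole responses (Li et al., 2025). CPPO argues that the allowance should follow the order of generation (Mao et al., 2026). It restrains early tokens more than late ones, and it restrains late tokens further once their prefix has used up a budget.

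These two mechanisms act in opposite directions, yet the same bound on the surrogate residual motivates both. Such a bound says whether one update raises the mean reward. It does not say whether the optimal response remains available to later updates. An early token can commit to a mediocre answer while the better branch is still being learned. The mean reward then rises at every step, but undoing the commitment may take very long.

The classical analysis of the natural policy gradient controls this effect when all states share one step size (Agarwal et al., 2021). A token-level trust region removes that property. One might expect step sizes that differ by a bounded factor to cost a bounded factor in time. We show that this holds for one order and fails otherwise.

Our contributions are as follows:

- We prove the rates in Table 1. Tightening changes the exponent of convergence from $1$ to exactly $1/\kappa$ (Theorems 1 and 2).
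- We show that perturbing the step sizes by any fixed percentage can slow the natural policy gradient exponentially in the response length, up to a logarithm in the exponent (Theorem 3).
- We derive exact counterparts of CPPO's two mechanisms. Safe penalty weights must grow linearly in the remaining horizon (Theorem 4), and the safe prefix constraint is a floor on the step size (Theorem 5).

## 2 Preliminaries

### 2.1 Responses, values and the surrogate

Fix a prompt and a finite vocabulary with at least two tokens. A response $y=(y_1,\dots,y_T)$ has reward $R(y)\in[0,1]$, where $R$ is not constant. Its prefixes are $s_t=y_{<t}$, with $s_{T+1}=y$. Policies are tabular and have full support. Define

$$V(s)=\mathbb E_\pi[R\mid s],\qquad A(s,a)=V(sa)-V(s),\qquad J(\pi)=V(s_1).$$

Let $R^*=\max R$, and call $G(s)=R^*-V(s)$ the *gap* at $s$. For a rollout policy $\mu$ and ratios $\rho_t=\pi(y_t|s_t)/\mu(y_t|s_t)$, the token-level surrogate is $L'_\mu(\pi)=\mathbb E_\mu[R\sum_t(\rho_t-1)]$. Given penalty weights $\lambda(s)>0$, the objective

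$$L'_\mu(\pi)-\mathbb E_\mu\sum_t\lambda(s_t)\,\mathrm{KL}\big(\pi(\cdot|s_t)\,\|\,\mu(\cdot|s_t)\big)$$

is maximized by

$$\pi(a|s)\propto\mu(a|s)\,e^{\alpha(s)A^\mu(s,a)},\qquad \alpha=1/\lambda. \tag{1}$$

This is a natural policy gradient step with a separate step size at each prefix.

### 2.2 From trust-region rules to gates

We represent a trust-region rule by the step sizes it selects. A *gate* is a measurable function $\eta_\tau(s)$ of training time $\tau$ and prefix $s$. For a base step $h>0$, put $\lfloor\tau\rfloor_h=h\lfloor\tau/h\rfloor$ and

$$\pi_\tau(a|s)\propto\pi_0(a|s)\exp\int_0^{\lfloor\tau\rfloor_h}\eta_z(s)V_z(sa)\,dz. \tag{2}$$

Thus $\pi_{kh}$ is the $k$-th iterate of (1), where $\alpha(s)$ is the integral of the gate over one step. For $h=0$ we set $\lfloor\tau\rfloor_0=\tau$, which gives the flow

$$\dot\pi(a|s)=\eta(s)\,\pi(a|s)A(s,a). \tag{3}$$

The flow also describes small steps damped by mixing the old and new policies, as in Appendix C of Mao et al. (2026).

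Until Section 4, gates take values in $[1,\kappa]$. A gate is **loosening** if $\eta_\tau(s_t)$ is nondecreasing in $t$ for every response and time. It is **tightening** if it is nonincreasing in the same sense. Gates may depend arbitrarily on the training history. We write

$$p_\tau=\pi_\tau(R=R^*),\qquad L=\log(1/p_0),\qquad \bar L=L+3\kappa hT.$$

### 2.3 What one-step guarantees miss

**Lemma 1.** *For every gate, each $V_\tau(s)$ is nondecreasing in $\tau$. For $0\le z\le\tau$,*

$$\Big|\log\frac{\pi_\tau(a|s)}{\pi_z(a|s)}-\int_z^\tau\eta_u(s)A_u(s,a)\,du\Big|\le3\kappa h.$$

Every gate therefore improves the value of every prefix at every step. Monotonic improvement cannot distinguish the three rows of Table 1. All proofs are in Appendix B.

## 3 Order and convergence

### 3.1 Upper bounds

**Theorem 1 (Rates by order).** *Let $h\ge0$, $\tau>0$ and $\eta\in[1,\kappa]$.*

*(a) If the gate is loosening, then $R^*-J(\pi_\tau)\le\bar L/\tau$ and $p_\tau\ge e^{-\bar L}$. The first bound also holds for any gate that is constant in training time.*

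*(b) If the gate is tightening, then for $\tau\ge\bar L$,*

$$R^*-J(\pi_\tau)\le(\bar L/\tau)^{1/\kappa},\qquad \log(1/p_\tau)\le\kappa\,\bar L^{1/\kappa}\tau^{1-1/\kappa}.$$

*(c) For every gate, $R^*-J(\pi_\tau)\le\kappa^{T-1}\bar L/\tau$.*

For $h=O(1/T)$, the bounds in (a) and (b) depend on neither the horizon nor the vocabulary.

The asymmetry comes from summation by parts. Write $\eta_t=\eta(s_t)$. Along an optimal response, the flow satisfies

$$\frac{d}{d\tau}\log\pi(y)=\sum_t\eta_tA(s_t,y_t)=\eta_1G(s_1)+\sum_{t=2}^T(\eta_t-\eta_{t-1})\,G(s_t). \tag{4}$$

Gaps are nonnegative. Each increase in the gate helps the optimal response, and each decrease works against it.

### 3.2 The tightening exponent is exact

**Theorem 2 (Price of tightening).** *For each $\kappa>1$ there is $C=C(\kappa)$ with the following property. For all $L\ge C$, $\tau\ge L$ and $h\in[0,1]$, there is a binary-vocabulary problem with $p_0\ge e^{-L}$, and a tightening gate with values in $\{1,\kappa\}$, such that*

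$$R^*-J(\pi_\tau)\ge(1-C/\sqrt L)\,(L/\tau)^{1/\kappa}.$$

*There is also such a problem and gate with*

$$\log(1/p_\tau)\ge(1-C/\sqrt L)\,\kappa L^{1/\kappa}\tau^{1-1/\kappa}.$$

For the flow, both bounds of Theorem 1(b) are thus sharp, including their constants as $L\to\infty$.

The extremal gate has the shape of a prefix budget. It takes full steps up to a cut position and damped steps afterwards. Halving the step after the cut changes the worst-case time from $1/\varepsilon$ to $1/\varepsilon^2$. Halving it everywhere would cost only a factor of two.

### 3.3 Unordered gates can take exponential time

**Theorem 3 (Exponential slowdown).** *There is an absolute constant $c>0$ such that the following holds. For each $\kappa\in(1,2]$ there are $p,h_0,T_0>0$ such that, for all $T\ge T_0$ and $h\in[0,h_0]$, there exist*

- *a reward on $\{0,1\}^T$ that equals $1$ on at least a fraction $p$ of the responses and is at most $1/2$ on the rest,*
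- *a gate with values in $[1,\kappa]$, and*
- *a time $\tau\ge\exp\big(c(\kappa-1)^2T/\log T\big)$,*

*for which the run (2) from the uniform policy satisfies*

$$J(\pi_\tau)\le\tfrac12,\qquad p_\tau\le\exp\big(-\tau/(256T^2)\big).$$

The initial success probability, the reward gap and the admissible step $h_0$ are all bounded below independently of $T$. On the same problem, every loosening gate reaches reward $0.9$ in time $O_\kappa(1+hT)$. Theorem 1(c) shows that the dependence on $T$ in the exponent is optimal up to the logarithm.

The construction offers an inferior alternative at each of many successive decisions. The values of consecutive alternatives rise over training and repeatedly overtake one another. The gate is slightly larger when the alternative is ahead, so each oscillation leaves a net commitment to it. Each decision then outlasts the one after it by a constant factor.

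## 4 Position weights and prefix constraints

### 4.1 Safe weights grow with the remaining horizon

Theorem 1(a) permits a loss of order $hT$ in $\log p_\tau$. The next result identifies the step sizes that permit no loss.

**Theorem 4 (Remaining-horizon law).** *Fix step sizes $\alpha(s)>0$. The update (1) satisfies $\pi(R=R^*)\ge\mu(R=R^*)$ for all $\mu$ and $R$ if and only if*

$$\alpha(s)\le1-e^{-\alpha(sa)}$$

*whenever $sa$ has length less than $T$. In terms of $\lambda=1/\alpha$, the condition $\lambda(s)>\lambda(sa)+\frac12$ is necessary, and $\lambda(s)\ge\lambda(sa)+1$ is sufficient.*

So $\lambda_t=T-t+1$ is safe, and every safe schedule has $\lambda_t>(T-t)/2$. No uniform weight is safe when $T\ge2$. The profile $T-t$, which Mao et al. obtain from an upper bound on the residual, is here a necessary condition.

### 4.2 The prefix floor

For a policy $\pi$, a nonnegative gate and a constant $c\ge0$, define a running average along each response:

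$$\bar\eta_1=c,\qquad\bar\eta_{t+1}=\pi(y_t|s_t)\,\bar\eta_t+\big(1-\pi(y_t|s_t)\big)\,\eta_t.$$

**Theorem 5 (Exact prefix condition).** *Fix $\pi$, $\eta$ and $c$. The flow (3) satisfies*

$$\frac d{d\tau}\mathbb E_\pi f(R)\ge c\,\mathrm{Cov}_\pi(f(R),R)$$

*for every reward $R$ and every nondecreasing $f$ if and only if $\eta_t\ge\bar\eta_t$ at every position of every response.*

With $c=0$, this characterizes the gates that, for every reward, lower no tail probability $\pi(R\ge r)$. Such gates never reduce the best-of-$n$ reward, for any $n$.

If the floor holds throughout training with $c=1$, the indicator of $R\ge R^*$ gives $\frac d{d\tau}\log p_\tau\ge R^*-J(\pi_\tau)$. Hence $R^*-J(\pi_\tau)\le L/\tau$. Any gate in $[1,\kappa]$ can be made to satisfy this floor by the left-to-right replacement $\eta_t\leftarrow\max\{\eta_t,\bar\eta_t\}$. The replacement needs one running scalar and stays within $[1,\kappa]$, although it may exceed an individual token's original threshold.

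### 4.3 The CPPO soft gate

Theorems 2 and 3 are worst cases over classes of gates. CPPO's own soft gate can be analyzed directly. Let $D_t=\frac12\sum_a\pi(a|s_t)|A(s_t,a)|$ be the total variation of the trial step $\pi(1+A)$. Let the position weights $w_t$ decrease from $1$ to $w_{\min}>0$, and put $S_t=\sum_{j\le t}w_jD_j$ and $W_t=\sum_{j\le t}w_j$. For thresholds $\delta,\delta_b>0$, the gate is

$$\eta_t=\min\Big\{1,\ \frac{\delta}{w_tD_t},\ \frac{\delta+\delta_bW_{t-1}}{S_t}\Big\}.$$

**Proposition 6.** *Run the flow with this gate, and let $\delta_0=\min\{\delta,\delta_b\}$.*

*(a) For every problem, $R^*-J(\pi_\tau)\le\big(L+T^2/(4\delta_0^2)\big)/\tau$.*

*(b) There is a problem with $T=2$ and $p_0=w_{\min}/128$ on which $p_\tau\le2p_0\,e^{-w_{\min}/(80\delta)}$ for some $\tau$.*

This gate avoids exponential convergence time. It can still make the optimal response exponentially rare in $1/\delta$.

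## 5 Conclusion

The order of token-level step sizes determines the worst-case convergence rate of exact policy optimization. Loosening preserves the rate of the natural policy gradient, tightening changes its exponent, and unordered variation can destroy it. The results support CPPO's restraint of early tokens and identify a cost of restraining the tokens that follow.

Our model is tabular, uses exact advantages and assigns one step size to each prefix. It does not cover shared parameters, sampling noise, or masks that depend on the sign of a sampled advantage. The lower bounds use adversarial gates that change over training. They also need graded rewards, such as partial credit or the mean of a noisy verifier. For deterministic binary rewards, every gate $\eta\ge1$ gives $\dot J\ge J(1-J)$ in the flow.

## Appendix A Related work

**Trust-region bounds.** Kakade and Langford (2002) and Schulman et al. (2015) bound the surrogate error of one update. Li et al. (2025), Qi et al. (2026) and Mao et al. (2026) develop such bounds for LLMs. The question of allocating movement by position and prefix comes from the last of these papers, which also uses summation by parts, applied to divergences.

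**Natural policy gradient.** Agarwal et al. (2021) prove a dimension-free $O(1/k)$ rate for a common step size, and Barua and Khodadadian (2026) study the finite-horizon case. Lemma 1 and the KL potential follow Agarwal et al. The weighted potential for gates that are constant in time is the dilated entropy of Hoda et al. (2010).

**Slow convergence.** Li et al. (2021) prove an exponential lower bound for the ordinary softmax gradient, whose effective steps differ from natural gradient steps by unbounded factors. We borrow their idea of delays that compound backwards through the states. Theorem 3 needs only a factor arbitrarily close to one. Klein et al. (2024) obtain improved guarantees by training the stages in backward order.

**Nested dynamics.** A fixed, position-only loosening gate turns (3) into the nested replicator dynamics of Mertikopoulos and Sandholm (2024). Identity (4) and the pairwise representation in Section B.6 correspond to formulas in their work. Theorem 1(a) is a modest extension of these known ideas. To our knowledge, the tightening exponent, both lower bounds and the two exact characterizations are new.

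## Appendix B Full proofs

### B.1 Proof of Lemma 1

For $h=0$, the displayed difference is zero by (3). Moreover,

$$\dot V(s)=\eta(s)\sum_a\pi(a|s)A(s,a)^2+\sum_a\pi(a|s)\dot V(sa), \tag{5}$$

which is nonnegative by backward induction.

For $h>0$, consider one step $\pi\to\pi'$ at $s$, with $\alpha\le\kappa h$. Write $\log(\pi'/\pi)=\alpha A-\log Z$. Jensen's inequality and $\mathrm{KL}(\pi'\|\pi)\ge0$ give

$$0\le\log Z\le\alpha\,\mathbb E_{a\sim\pi'}A(s,a).$$

Backward induction gives $V'(s)-V(s)\ge\mathbb E_{a\sim\pi'}A(s,a)\ge0$. So the terms $\log Z$ at $s$ sum to at most $\kappa h$ over the whole run. The partial steps at the two ends of $[z,\tau]$ contribute at most $\kappa h$ each. ∎

### B.2 Proof of Theorem 1

Let $\pi^*=\pi_0(\cdot\mid R=R^*)$, with expectation $\mathbb E_*$. Under $\pi^*$ we have $G(s_{T+1})=0$. Put $K_\tau(s)=\mathrm{KL}(\pi^*(\cdot|s)\|\pi_\tau(\cdot|s))$. The chain rule and data processing give

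$$\mathbb E_*\sum_tK_0(s_t)=L,\qquad\mathbb E_*\sum_tK_\tau(s_t)\ge\log(1/p_\tau).$$

By Lemma 1,

$$\int_0^\tau\eta_z(s_t)\,\mathbb E_*\big[G_z(s_t)-G_z(s_{t+1})\mid s_t\big]dz\le K_0(s_t)-K_\tau(s_t)+3\kappa h. \tag{6}$$

We use throughout that gaps are nonincreasing in time.

**Part (a).** Sum (6) over $t$ and take expectations. By the summation by parts in (4), the integrand is at least $G_z(s_1)$. Hence $\tau G_\tau(s_1)+\log(1/p_\tau)\le\bar L$.

If the gate is constant in time, drop $K_\tau$ and divide (6) by $\eta(s_t)\ge1$ before summing. The integrand then telescopes to $G_z(s_1)$.

**Part (b).** Call $\sigma\in\{1,\dots,T+1\}$ a *stopping position* if $s_t$ determines whether $\sigma\le t$. Define

$$M(z)=\max_\sigma\mathbb E_*G_z(s_\sigma)\le1,\qquad F(\tau)=\bar L+(\kappa-1)\int_0^\tau M(z)\,dz.$$

Fix $\sigma$ and $z$. For $b\in(1,\kappa]$, let $\sigma_b$ be the first $t\ge\sigma$ with $\eta_z(s_t)<b$, or $T+1$ if there is none. This is a stopping position. Since the gate is tightening, $\eta_z(s_t)=1+\int_1^\kappa\mathbf 1[t<\sigma_b]\,db$ for $t\ge\sigma$. Therefore

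$$\begin{aligned}\mathbb E_*\sum_{t\ge\sigma}\eta_z(s_t)\big(G_z(s_t)-G_z(s_{t+1})\big)&=\kappa\,\mathbb E_*G_z(s_\sigma)-\int_1^\kappa\mathbb E_*G_z(s_{\sigma_b})\,db\\&\ge\kappa\,\mathbb E_*G_z(s_\sigma)-(\kappa-1)M(z).\end{aligned}$$

Multiply (6) by $\mathbf 1[t\ge\sigma]$, sum over $t$ and take expectations. The choice $\sigma=1$ gives $\log(1/p_\tau)\le F(\tau)$. If instead $\sigma$ attains $M(\tau)$, then $\mathbb E_*G_z(s_\sigma)\ge M(\tau)$ for all $z\le\tau$, so

$$\kappa\tau M(\tau)\le F(\tau).$$

Thus $F'\le(1-1/\kappa)F/\tau$ almost everywhere. Since $F(\bar L)\le\kappa\bar L$, integration gives $F(\tau)\le\kappa\bar L^{1/\kappa}\tau^{1-1/\kappa}$ for $\tau\ge\bar L$. Finally, $G_\tau(s_1)\le M(\tau)\le F(\tau)/(\kappa\tau)$.

**Part (c).** We have $\eta_t(G(s_t)-G(s_{t+1}))\ge G(s_t)-\kappa G(s_{t+1})$. Multiply (6) by $\kappa^{t-1}$, sum and take expectations. The left side is at least $\tau G_\tau(s_1)$, and the right side is at most $\kappa^{T-1}\bar L$. ∎

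### B.3 Proof of Theorem 2

Put $\nu=\kappa-1$ and $B=8\kappa^2+1$. Implied constants depend only on $\kappa$, and $L$ is large in terms of $\kappa$.

*Step 1: parameters.* Set $H_1=L-1$, $\gamma_1=1$, and

$$\epsilon_j=H_j^{-1/2},\quad H_{j+1}=H_j+\nu\sqrt{H_j}-B,\quad\gamma_{j+1}=(1-\epsilon_j)\gamma_j,\quad\tau_j=H_j/\gamma_j.$$

Then $\sqrt{H_{j+1}}\ge\sqrt{H_j}+\nu/4$. Hence $\tau_j$ increases to infinity, $j=O(\sqrt{H_j})$, and $\sum_j\epsilon_j^2=O(L^{-1/2})$. Consecutive values of $\tau_j\gamma_j^\kappa=H_j\gamma_j^\nu$ have ratio

$$(1+\nu\epsilon_j-B\epsilon_j^2)(1-\epsilon_j)^\nu=1+O(\epsilon_j^2).$$

So, uniformly in $j$,

$$\tau_j\gamma_j^\kappa=(1+O(L^{-1/2}))L,\qquad\tau_{j+1}/\tau_j=1+O(L^{-1/2}). \tag{7}$$

*Step 2: the problem.* A response visits nodes $n,n-1,\dots,1$ in this order. At node $j$ it either continues or exits with reward $1-\gamma_j$. Tokens after an exit are irrelevant. Continuing at every node earns reward $1$.

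Let $x_j$ be the exit probability at node $j$ and $G_j$ the gap there, with $G_0=0$. The initial log-odds of exiting are $u_1(0)=H_1$ and $u_j(0)=-j$ for $j\ge2$. Thus $\log(1/p_0)=\sum_j\log(1+e^{u_j(0)})\le L$.

Node $j\ge2$ has gate $\kappa$ before time $\tau_{j-1}$ and gate $1$ afterwards. All other gates are $1$. This gate is tightening because $\tau_j$ is increasing. By (2), the log-odds of exiting at node $j$ are within $\kappa$ of

$$u_j(\tau):=u_j(0)+\int_0^\tau\eta_z(j)\,\big(G_{j-1}(z)-\gamma_j\big)\,dz.$$

The evolution of node $j$ does not depend on $n$.

*Step 3: each node holds until $\tau_j$.* We show by induction that $u_j(\tau_j)\ge0$. For $j=1$, equality holds.

Assume the claim for $j$. Put $I_j(\tau)=\int_0^\tau G_j$ and $\ell=\log x_j\le0$, so that $\ell(\tau_j)\ge-\kappa-1$. The advantage of exiting is $G_j-\gamma_j$. For $j\ge2$, apply Lemma 1 on $[0,\tau_{j-1}]$ and on $[\tau_{j-1},\tau_j]$, and use $\ell(0)\le-j$:

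$$I_j(\tau_j)-H_j\ge\frac{\ell(\tau_{j-1})-\ell(0)-3\kappa}{\kappa}+\ell(\tau_j)-\ell(\tau_{j-1})-3\kappa\ge\frac j\kappa-8\kappa. \tag{8}$$

For $j=1$, one application gives $I_1(\tau_1)-H_1\ge-4\kappa-1$, which implies the same final bound. Consequently,

$$u_{j+1}(\tau_j)=-(j+1)+\kappa\big(I_j(\tau_j)-(1-\epsilon_j)H_j\big)\ge\kappa\sqrt{H_j}-B. \tag{9}$$

After $\tau_j$, the function $u_{j+1}$ falls at rate at most $\gamma_{j+1}$. By definition, $\gamma_{j+1}(\tau_{j+1}-\tau_j)=\kappa\sqrt{H_j}-B$. This completes the induction.

*Step 4: conclusion.* Let $j$ be the first index with $\tau_j\ge\tau$, and take $n=j+1$. By (7) and (9),

$$G_n(\tau)\ge G_n(\tau_j)\ge\gamma_nx_n(\tau_j)\ge(1-O(L^{-1/2}))(L/\tau)^{1/\kappa}.$$

For the second claim, change $\gamma_n$ to $\gamma_j/\sqrt L$. Since $I_j$ is concave, $I_j(\tau)\ge(\tau/\tau_j)I_j(\tau_j)$. Then (7), (8) and $j=O(\sqrt{H_j})$ give

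$$\log(1/p_\tau)\ge u_n(\tau)-\kappa\ge(1-O(L^{-1/2}))\,\kappa H_j.$$

By (7), $H_j=(1+O(L^{-1/2}))L^{1/\kappa}\tau^{1-1/\kappa}$. ∎

### B.4 Proof of Theorem 3

Here $\nu=\kappa-1\in(0,1]$, so the error in Lemma 1 is at most $6h$.

An *instance* of depth $n$ consists of a reward on $\{0,1\}^n$, a prescribed gate in $[1,\kappa]$ and a step size. It starts from the uniform policy. Its *value* $v(\tau)=J(\pi_\tau)$ is nondecreasing, and its *cumulative value* is $F(\tau)=\int_0^\tau v$. Appending irrelevant tokens increases the depth without changing the value. We use two further operations.

**Scaling.** Let $\ell\in(0,1]$, and take an instance with step $\ell h$. Replace its reward by $\ell R$, its gate by $\eta_{\ell\tau}$ and its step by $h$. By (2), the new policy is $\pi_{\ell\tau}$. The new cumulative value is therefore $F(\ell\tau)$.

**Mixing.** Place $m=2^b$ instances with step $h$ behind $b$ new leading tokens, all with the same gate $\zeta(\tau)$. The components evolve as before. Let $P_i$ be the probability of entering component $i$. Lemma 1 and telescoping give

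$$\Big|\log(mP_i(\tau))-\int_0^\tau\zeta\,(v_i-v)\Big|\le6hb. \tag{10}$$

If $\zeta\equiv1$, then $\sum_iP_i=1$ shows that $F$ is within $6hb$ of $\log\big(\frac1m\sum_ie^{F_i}\big)$.

Call an instance *slow until $\bar\tau$* if its rewards lie in $[0,\frac12]\cup\{1\}$, some reward equals $1$, and $v\le\frac12$ on $[0,\bar\tau]$. Slow instances can be turned into timers, and timers can be combined to follow a prescribed value curve.

**Lemma 2 (Timers).** *Suppose an instance of depth $n$ and step $h$ is slow until $\bar\tau$. Put $\beta=1+12hn$. For every delay $\Lambda\in[0,\bar\tau/2]$, some instance of depth $n$ and step $h$ satisfies*

$$\tau-\Lambda-\beta\le F(\tau)\le\beta+\max\{\tau/2,\ \tau-\Lambda\}\qquad(\tau\ge0).$$

*Proof.* Let $F$ and $p_z$ refer to the slow instance. For $z\le\bar\tau$, switch all its gates to $1$ at time $z$, and call the resulting cumulative value $F_z$. Put $\Lambda(z)=z-F(z)+\log(1/p_z)$.

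For $\tau\ge z$, apply Lemma 1 along each response and sum the response probabilities. This shows that $F_z(\tau)$ is within $6hn$ of

$$F(z)+\log\mathbb E_{\pi_z}e^{(\tau-z)R}.$$

Since $F(z)\le z/2$, this expression lies between $\tau-\Lambda(z)$ and $\log(e^{\tau-\Lambda(z)}+e^{\tau/2})$. For $\tau\le z$ we have $\tau-\Lambda(z)\le F_z(\tau)\le\tau/2$, because $\tau-F(\tau)$ is nondecreasing.

The function $\Lambda(z)$ is continuous apart from finitely many jumps of size at most $6hn$. It starts at $\log(1/p_0)$, and $\Lambda(\bar\tau)\ge\bar\tau/2$. So it comes within $6hn$ of every $\Lambda\in[\log(1/p_0),\bar\tau/2]$, which proves the claim for these delays.

If $\Lambda<\log(1/p_0)$, then $b=\lceil\Lambda/\log2\rceil\le n$. Give reward $1$ to one string of length $b$ and reward $0$ to the others, and use gate $1$. The cumulative value is within $6hn$ of $\log(1-2^{-b}+2^{-b}e^\tau)$, which suffices. ∎

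**Lemma 3 (Tracking).** *Let $h\le1$. Suppose that for every step in $[0,h]$, some instance of depth $n$ is slow until $N/4$. Let $g:[0,2N]\to[\frac14,\frac12]$ be nondecreasing and $\frac1{16N}$-Lipschitz. Let $d=2^{-k}$, where $k\ge2$ is an integer and $d^4N\ge24(hn+2k)$.*

*Then there is an instance of depth $n+2k$ and step $h$, with rewards in $[0,\frac12]$, whose value $X$ satisfies*

$$X\le g+d\ \text{ on }[0,N],\qquad X\ge g-d\ \text{ on }[d^2N,N].$$

*Proof.* Let $\Phi(\tau)=\int_0^\tau g$, $m=d^{-2}$, and $z_i=2Ni/m$ for $0\le i<m$. The tangent to the convex function $\Phi$ at $z_i$ is $\ell_i\tau-\Lambda_i$, where

$$\ell_i=g(z_i),\qquad 0\le\Lambda_i\le z_i^2/(32N)\le N/8.$$

Take a timer with delay $\Lambda_i$ and step $\ell_ih$, and scale it by $\ell_i$. Mix these $m$ instances with gate $1$, and let $\Psi$ be the cumulative value of the mixture.

On $[0,2N]$, both $\ell_i\tau/2$ and $\ell_i\tau-\Lambda_i$ are at most $\Phi(\tau)$. At each point, some tangent is within $(2N/m)^2/(32N)=d^4N/8$ of $\Phi$. Hence, with $\beta=1+12hn$,

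$$-d^4N/8-\beta-\log m-12hk\le\Psi-\Phi\le\beta+12hk.$$

By the assumption on $d^4N$, this interval has length at most $2d^4N$. Since $X$ is nondecreasing, for $\tau\le N$,

$$X(\tau)\le\frac{\Psi(\tau+d^2N)-\Psi(\tau)}{d^2N}\le g(\tau)+\frac{d^2}{16}+2d^2\le g(\tau)+d.$$

The backward difference quotient gives the lower bound in the same way. ∎

We now define the curves to be tracked. Put

$$\Omega=32/\nu,\qquad\theta=\nu/64,\qquad q=1+2^{-17}\nu^2,\qquad\tau_j=\tau_0q^j,$$

with $\tau_0\ge1$ chosen below. For $\tau>0$, set

$$\phi_j=(-1)^j\sin(\Omega\log\tau),\qquad\omega_j=\frac{\tau}{32\tau_j}(1+\theta\phi_j),\qquad\zeta_j=1+\frac\nu2(1+\phi_j),$$

and take $\phi_j(0)=0$. Then $\zeta_j\in[1,\kappa]$. Since $\theta(1+\Omega)\le1$, the function $\omega_j$ is nondecreasing and $\frac1{16\tau_j}$-Lipschitz.

**Lemma 4 (Net commitment).** *For $j\ge1$ and $0\le\tau\le\tau_j$,*

$$\int_0^\tau\zeta_j\,(\omega_j-\omega_{j-1})\ge2(\tau-\tau_{j-1})_+.$$

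*Proof.* The identity $\int_0^\tau z^{1+i\Omega}dz=\tau^{2+i\Omega}/(2+i\Omega)$, used at frequencies $\Omega$ and $2\Omega$, gives

$$\Big|\int_0^\tau z\phi_j\,dz\Big|\le\frac{\tau^2}{\Omega},\qquad\int_0^\tau z\phi_j^2\,dz\ge\frac{\tau^2}4-\frac{\tau^2}{4\Omega}.$$

So $\int_0^\tau z\zeta_j\phi_j\,dz\ge(\nu/8-2/\Omega)\tau^2=\nu\tau^2/16$. Also,

$$\omega_j(z)-\omega_{j-1}(z)=\frac{z}{32\tau_j}\big[2\theta\phi_j-(q-1)(1-\theta\phi_j)\big].$$

The integral in the lemma is therefore at least

$$\frac{\tau^2}{32\tau_j}\Big(\frac{\nu^2}{512}-2(q-1)\Big)\ge2^{-15}\nu^2\frac{\tau^2}{\tau_j}.$$

This is nonnegative. For $\tau\ge\tau_{j-1}$, it is at least $2^{-16}\nu^2\tau_{j-1}=2(\tau_j-\tau_{j-1})$. ∎

*Step 1: constants.* For $j\ge1$, let $k_j=6+\lceil2\log_2j\rceil$ and $d_j=2^{-k_j}$, so that $\frac1{128j^2}\le d_j\le\frac1{64j^2}$. Let $r_0=\frac14$ and $r_j=r_{j-1}+4d_j$. Then $r_j\le\frac38$ for all $j$.

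Choose $\tau_0$ so that

$$d_j^4\tau_j\ge72\sum_{i\le j}k_i\qquad\text{for all }j\ge1. \tag{11}$$

This is possible because $q>1$. Next choose $n_0$ with $2^{-n_0}e^{\tau_0+6}\le\frac14$. Put $h_0=1/n_0$ and $n_j=n_{j-1}+3k_j$. These choices depend only on $\kappa$.

*Step 2: the inductive claim.* For every $j$ and every $h\le h_0$, we construct an instance $\mathcal I_j$ of depth $n_j$ and step $h$. Its rewards lie in $[0,\frac12]\cup\{1\}$, a fraction $2^{-n_0}\prod_{i\le j}(1-d_i)$ of them equal $1$, and its value satisfies

$$v_j\le r_j+\omega_j\qquad\text{on }[0,\tau_j]. \tag{12}$$

Since $\frac38+\frac1{16}<\frac12$, this instance is slow until $\tau_j$.

For $\mathcal I_0$, give reward $1$ to one string and $0$ to the others, and use gate $1$. Lemma 1 gives $v_0\le2^{-n_0}e^{\tau_0+6}\le r_0$ on $[0,\tau_0]$.

*Step 3: the construction.* For $j\ge1$, write $N=\tau_j$, $d=d_j$ and $k=k_j$. Apply Lemma 3 with $n=n_{j-1}$ and

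$$g=r_{j-1}+2d+\omega_j.$$

Its hypotheses follow from the inductive claim, (11) and $hn_{j-1}\le1+3\sum_{i<j}k_i$. Let $X$ be the resulting value. Form $\mathcal I_j$ by mixing this instance with $2^k-1$ copies of $\mathcal I_{j-1}$ under the gate $\zeta_j$. Its depth and rewards are as claimed.

Let $u$ be the log-odds of entering the tracking instance. By (10),

$$u(\tau)\ge\int_0^\tau\zeta_j\,(X-v_{j-1})-13k.$$

For $z\le N$, Lemma 3 and (12) for $j-1$ give

$$X(z)-v_{j-1}(z)\ge d+\omega_j(z)-\omega_{j-1}(z)-\mathbf 1[z<d^2N]-\mathbf 1[z>\tau_{j-1}].$$

Using $1\le\zeta_j\le2$, Lemma 4 and (11), we obtain

$$u(\tau)\ge d\tau-2d^2N-13k\ge d\tau-3d^2N+k\qquad(\tau\le N). \tag{13}$$

If $3dN\le\tau\le N$, the copies of $\mathcal I_{j-1}$ have total probability at most $e^{-k}\le d$. Then

$$v_j\le X+d\le g+2d=r_j+\omega_j.$$

If $\tau<3dN$, then $\tau\le\tau_{j-1}$ and $\omega_{j-1}(\tau)\le d$. Both $v_{j-1}$ and $X$ are then at most $r_j+\omega_j$, and so is their weighted average $v_j$. This proves (12).

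*Step 4: conclusion.* The fraction of optimal responses is at least $p=2^{-n_0-1}$. At time $\tau_j$ the value is at most $\frac12$. All optimal responses lie in the copies of $\mathcal I_{j-1}$, so (13) gives

$$p_{\tau_j}\le e^{-d_j\tau_j/2}\le e^{-\tau_j/(256j^2)}.$$

Finally, $n_j\le n_0+O(j\log(j+1))$ with an absolute implied constant. For $T\ge T_0(\kappa)$, take the largest $j$ with $n_j\le T$ and pad the instance to depth $T$. Then $j=\Omega(T/\log T)$, $j\le T$, and $\tau_j\ge q^j\ge\exp(2^{-18}\nu^2j)$. ∎

### B.5 Proof of Theorem 4

With gaps computed under $\mu$, the update is

$$\frac{\pi(a|s)}{\mu(a|s)}=\frac{e^{-\alpha(s)G(sa)}}{\mathbb E_{b\sim\mu}\,e^{-\alpha(s)G(sb)}}.$$

**Sufficiency.** Convexity gives $e^{-\alpha x}\le1-(1-e^{-\alpha})x$ on $[0,1]$. So the denominator is at most $\exp(-(1-e^{-\alpha(s)})G(s))$. Along an optimal response, where $G(s_{T+1})=0$,

$$\log\frac{\pi(y)}{\mu(y)}\ge(1-e^{-\alpha(s_1)})G(s_1)+\sum_{t=2}^T\big(1-e^{-\alpha(s_t)}-\alpha(s_{t-1})\big)G(s_t)\ge0.$$

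**Necessity.** Suppose the condition fails at $(s,a)$, and fix a token $b$. Give reward $1$ to the completions of $sab$, reward $0$ to the other completions of $sa$, and reward $1-\epsilon$ elsewhere. Take $\mu(a|s)=\epsilon$ and $\mu(b|sa)=1-g$. As $\epsilon\to0$, the ratios at all earlier prefixes tend to one, and

$$\frac{\pi(sab)}{\mu(sab)}\to\frac{e^{-\alpha(s)g}}{1-(1-e^{-\alpha(sa)})g}.$$

This limit is less than one for small $g>0$.

The statements about $\lambda$ follow from $\frac12<\frac1{1-e^{-x}}-\frac1x<1$ for $x>0$. ∎

### B.6 Proof of Theorem 5

Put $\eta_0=0$. Summation by parts gives $\frac d{d\tau}\log\pi(y)=\sum_t(\eta_t-\eta_{t-1})(R(y)-V(s_t))$. Hence

$$\frac d{d\tau}\mathbb Ef(R)=\sum_t\mathbb E\big[(\eta_t-\eta_{t-1})\,\mathrm{Cov}(f(R),R\mid s_t)\big].$$

Define $B(s_t)=\sum_{j\le t}(\eta_j-\eta_{j-1})/\pi(s_j)$, and let $y\wedge y'$ be the longest common prefix of two responses. Expanding each covariance over pairs gives

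$$\frac d{d\tau}\mathbb Ef(R)-c\,\mathrm{Cov}(f(R),R)=\frac12\sum_{y\ne y'}\pi(y)\pi(y')\big(B(y\wedge y')-c\big)\,\Gamma(y,y'),$$

where $\Gamma(y,y')=(f(R(y))-f(R(y')))(R(y)-R(y'))\ge0$. So it suffices that $B\ge c$ at every prefix.

Conversely, given a prefix $s$, choose $y$ and $y'$ with $y\wedge y'=s$. Set $R(y)=1$, $R(y')=0$ and $R=1-\epsilon$ elsewhere, and take $f(r)=\mathbf 1[r\ge1]$. As $\epsilon\to0$, the right side tends to $\pi(y)\pi(y')(B(s)-c)$. So $B(s)\ge c$ is necessary.

Finally, $\eta_t-\pi(s_t)(B(s_t)-c)$ equals $c$ at $t=1$ and satisfies the recursion for $\bar\eta_t$. Thus $B(s_t)\ge c$ is equivalent to $\eta_t\ge\bar\eta_t$. ∎

### B.7 Proof of Proposition 6

**Part (a).** Fix an optimal response $y$. Call a time *active* if some $D_t$ along $y$ exceeds $\delta_0$. At other times, every gate along $y$ equals $1$.

At an active time, take the first such $t$. Then $S_{t-1}\le\delta_bW_{t-1}$, so $\eta_t\ge\min\{1,\delta/D_t\}$. By (5) and the Cauchy–Schwarz inequality,

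$$\dot V(s_t)\ge4\eta_tD_t^2\ge4\delta_0^2.$$

The sum $\sum_{t\le T}V(s_t)$ has nondecreasing terms and rises by at most $T$. The total active time is therefore at most $T/(4\delta_0^2)$.

The derivative of $\log\pi(y)$ equals $G(s_1)$ at inactive times and is within $T$ of it at active times. Hence

$$\tau G_\tau(s_1)\le\log\frac{\pi_\tau(y)}{\pi_0(y)}+\frac{T^2}{4\delta_0^2}.$$

Average over $y\sim\pi^*$, using $\mathbb E_*\log(\pi_\tau/\pi_0)=L-\mathrm{KL}(\pi^*\|\pi_\tau)\le L$.

**Part (b).** Exiting at the first token earns $\frac12$, exiting at the second earns $0$, and continuing twice earns $1$. The continuation probabilities start at $q_1=w_{\min}/16$ and $q_2=\frac18$.

Since $\dot q_2=\eta_2D_2\le\delta/w_{\min}$, we have $q_2\le\frac14$ until time $\tau_*=w_{\min}/(8\delta)$. On this interval $q_1$ decreases, and

$$D_1=q_1(1-q_1)(\tfrac12-q_2)\ge q_1/5.$$

Thus $\dot q_1\le-\min\{q_1/5,\delta\}$. The time spent with $q_1\ge5\delta$ is at most $q_1(0)/\delta=\tau_*/2$. It follows that $q_1(\tau_*)\le q_1(0)e^{-\tau_*/10}$, while $q_2$ has at most doubled. ∎
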